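\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{assum}{Assumption}

\title{\LARGE \bf
A Direct Proof of the Continuous-Time Willems' Lemma\\ of Lopez and M\"uller
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Lopez and M\"uller showed that the trajectories of a continuous-time linear time-invariant system with continuously differentiable inputs are exactly those time-varying combinations of recorded segments whose coefficients satisfy a certain differential equation. Their theorem assumes that the recorded input is continuously differentiable on each segment and that the input-state data matrix has full row rank at every instant. This paper gives a simpler proof under the same assumptions. The coefficients are obtained from an explicit pointwise formula, and one calculation yields both implications. Only the product rule and Cramer's rule are needed. In particular, the proof uses no existence or uniqueness theorem for differential equations.
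\end{abstract}

\section{INTRODUCTION}

The lemma of Willems, Rapisarda, Markovsky and De Moor \cite{Willems2005} states that one experiment can replace the model of a controllable discrete-time linear time-invariant system. If the input is persistently exciting of sufficiently high order, then the recorded windows of a given length span all trajectories of that length. In the state-space treatments \cite{DePersis2020,vanWaarde2020}, the representation follows from the full row rank of an input-state data matrix: one solves a linear equation to match the desired input and initial state, and the output then matches by linearity.

Lopez and M\"uller \cite[Theorem~2]{Lopez2022} obtained a continuous-time (CT) counterpart, in which recorded segments are combined through a time-varying vector $\alpha(t)$ constrained by a differential equation. Several other CT representations have followed; see the overview in \cite{Engeln2026}. In \cite{Lopez2024}, derivatives of inputs and outputs take the place of state measurements, and the coefficients again obey a differential equation. Chebyshev expansions are used in \cite{Rapisarda2023}. In \cite{Schmitz2024}, a trajectory and its derivatives are expressed through a constant Gramian and a time-dependent coefficient, an approach that leads to the image representations in \cite{Othmane2026,Reis2026}. Hankel integral operators are used in \cite{Engeln2026}. These results concern other data structures and other excitation hypotheses. For the theorem of \cite{Lopez2022} itself, we know of no proof simpler than the original one.

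That proof constructs $\alpha$ by solving an auxiliary time-varying ordinary differential equation (ODE), whose solvability is established in a separate lemma. An integration and a uniqueness argument then show that the solution reproduces the desired input and state.

In this paper, we prove the theorem without these steps. We keep its assumptions, namely a rank condition on the input-state data and continuous differentiability of the represented input and of each recorded input segment. The key observation is that, once $\alpha(t)$ reproduces the input and the state at each instant, the differential equation for $\alpha$ \emph{is} the state equation. It therefore suffices to solve a linear algebraic equation for each $t$.

The ingredients have clear precedents. The product-rule calculation and the sufficiency argument come from \cite{Lopez2022}, where the pseudoinverse of the data matrix is also used, in order to define $\alpha(0)$ and $\dot\alpha$. Matching input and state algebraically is the discrete-time argument of \cite{DePersis2020,vanWaarde2020}, and a pointwise description of CT trajectories appears, for a constant matrix, in \cite{Schmitz2024}. The contribution here is to use pointwise matching for the time-varying matrices of \cite{Lopez2022}, so that the calculation for sufficiency also proves necessity.

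Section \ref{secprel} fixes the notation, and Section \ref{secmain} contains the theorem and its proof. Section \ref{secdisc} compares the two proofs and derives two companion results of \cite{Lopez2022} as corollaries. Section \ref{secconc} concludes the paper.

\section{PRELIMINARIES}
\label{secprel}

This section introduces the data matrices and the notion of trajectory.

\subsection{Definitions}

Fix $T>0$ and $N\in\mathbb{N}$, and let $\mathcal{I}:=[0,T)$. We write $C^1$ for continuously differentiable. At the left endpoint of an interval, derivatives are taken from the right. For a signal $z:[0,NT]\to\mathbb{R}^\sigma$ and $t\in\mathcal{I}$, set
\begin{equation*}
H_z(t):=\begin{bmatrix} z(t) & z(t+T) & \cdots & z(t+(N-1)T)\end{bmatrix}.
\end{equation*}
This is the matrix $H_{1,T}(z_{[0,N-1]}(t))$ of \cite{Lopez2022}. Unless stated otherwise, an equation without a time argument is meant to hold at every $t\in\mathcal{I}$.

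\subsection{Trajectories of continuous-time systems}

The system under study is
\begin{equation}
\dot x=Ax+Bu,\qquad y=Cx+Du,
\label{sys}
\end{equation}
with constant matrices, state in $\mathbb{R}^n$, input in $\mathbb{R}^m$ and output in $\mathbb{R}^p$. For a continuous input $\bar u$, the pair $(\bar u,\bar y)$ is an \emph{input-output trajectory on $\mathcal{I}$ with initial state $\bar x_0$} if some $C^1$ function $\bar x:\mathcal{I}\to\mathbb{R}^n$ satisfies
\begin{subequations}
\label{traj}
\begin{align}
\dot{\bar x}&=A\bar x+B\bar u, \label{traja}\\
\bar x(0)&=\bar x_0, \label{trajb}\\
\bar y&=C\bar x+D\bar u. \label{trajc}
\end{align}
\end{subequations}

The data are one solution $(u,x,y)$ of (\ref{sys}), recorded on $[0,NT]$, with the regularity required in \cite{Lopez2022}.

\begin{assum}
\label{assreg}
The recorded input $u$ is $C^1$ on each interval $[iT,(i+1)T)$, $i=0,\ldots,N-1$.
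\end{assum}

Jumps of $u$ at the instants $iT$ are allowed. Under Assumption \ref{assreg}, $H_u$ and $H_x$ are $C^1$ on $\mathcal{I}$, and (\ref{sys}), read column by column, gives
\begin{equation}
\dot H_x=AH_x+BH_u,\qquad H_y=CH_x+DH_u.
\label{data}
\end{equation}

\section{A DIRECT PROOF OF WILLEMS' LEMMA FOR CONTINUOUS-TIME SYSTEMS}
\label{secmain}

We first recall the excitation hypothesis, and then state and prove the theorem.

\subsection{Persistence of excitation}

\begin{defn}[{\cite[Definition~1]{Lopez2022} with $L=1$}]
\label{defpe}
The data are \emph{persistently excited of order $n+1$} if
\begin{equation*}
W(t):=\begin{bmatrix}H_u(t)\\ H_x(t)\end{bmatrix}
\end{equation*}
has full row rank $m+n$ for every $t\in\mathcal{I}$.
\end{defn}

\begin{rem}
This rank condition is a hypothesis of the theorem, both here and in \cite{Lopez2022}. The design of an input that enforces it is a separate question, treated in \cite[Lemma~1]{Lopez2022}. Neither proof of the theorem uses that lemma, and we do not revisit it.
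\end{rem}

\subsection{The theorem and its proof}

\begin{thm}[{\cite[Theorem~2]{Lopez2022}}]
\label{thmmain}
Let the data from (\ref{sys}) satisfy Assumption \ref{assreg} and be persistently excited of order $n+1$. Let $\bar u:\mathcal{I}\to\mathbb{R}^m$ be $C^1$, let $\bar y:\mathcal{I}\to\mathbb{R}^p$, and let $\bar x_0\in\mathbb{R}^n$. Then $(\bar u,\bar y)$ is an input-output trajectory on $\mathcal{I}$ with initial state $\bar x_0$ if and only if some $C^1$ function $\alpha:\mathcal{I}\to\mathbb{R}^N$ satisfies
\begin{subequations}
\label{rep}
\begin{align}
\begin{bmatrix}H_u\\ H_x\end{bmatrix}\dot\alpha
&=-\begin{bmatrix}\dot H_u\\ 0\end{bmatrix}\alpha
+\begin{bmatrix}\dot{\bar u}\\ 0\end{bmatrix}, \label{repa}\\
\begin{bmatrix}H_u(0)\\ H_x(0)\end{bmatrix}\alpha(0)
&=\begin{bmatrix}\bar u(0)\\ \bar x_0\end{bmatrix}, \label{repb}\\
\begin{bmatrix}H_u\\ H_y\end{bmatrix}\alpha
&=\begin{bmatrix}\bar u\\ \bar y\end{bmatrix}. \label{repc}
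\end{align}
\end{subequations}
\end{thm}

\begin{proof}
Let $\alpha$ and $\bar x$ be any $C^1$ functions with
\begin{equation}
H_u\alpha=\bar u,\qquad H_x\alpha=\bar x.
\label{match}
\end{equation}
The product rule and (\ref{data}) give
\begin{equation}
\begin{aligned}
H_u\dot\alpha&=\dot{\bar u}-\dot H_u\alpha,\\
H_x\dot\alpha&=\dot{\bar x}-A\bar x-B\bar u,\\
H_y\alpha&=C\bar x+D\bar u.
\end{aligned}
\label{ident}
\end{equation}
By (\ref{match}) and (\ref{ident}), the three upper block rows of (\ref{rep}) hold, and its three lower block rows are (\ref{traja}), (\ref{trajb}) and (\ref{trajc}), respectively. So (\ref{traj}) and (\ref{rep}) are equivalent whenever (\ref{match}) holds, and it remains to arrange (\ref{match}) in each direction.

\textit{Sufficiency}. Given $\alpha$ satisfying (\ref{rep}), put $\bar x:=H_x\alpha$. This function is $C^1$, and (\ref{match}) holds by (\ref{repc}).

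\textit{Necessity}. Given $\bar x$ satisfying (\ref{traj}), put
\begin{equation}
\alpha:=W^\top\left(WW^\top\right)^{-1}\begin{bmatrix}\bar u\\ \bar x\end{bmatrix}.
\label{formula}
\end{equation}
The inverse exists because $W$ has full row rank, and it is $C^1$ by Cramer's rule. Hence $\alpha$ is $C^1$, and multiplying (\ref{formula}) by $W$ gives (\ref{match}).
\end{proof}

\begin{rem}
In \cite{Lopez2022}, $\bar u$ and $\bar y$ are defined on $[0,T]$, while (\ref{rep}) is imposed on $[0,T)$, as here. Since (\ref{rep}) does not involve $\bar y(T)$, that statement must be read either on $[0,T)$ or for $\bar y$ continuous at $T$. Theorem \ref{thmmain} covers both readings. Indeed, the response of (\ref{sys}) to a $C^1$ input on $[0,T]$ is continuous, so in the second reading agreement with $\bar y$ on $[0,T)$ extends to $T$.
\end{rem}

\section{DISCUSSION}
\label{secdisc}

\subsection{On the original proof}

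Write $W^\dagger=W^\top(WW^\top)^{-1}$. Necessity is proved in \cite{Lopez2022} through the auxiliary ODE
\begin{equation}
\dot\alpha=W^\dagger\begin{bmatrix}\dot{\bar u}-\dot H_u\alpha\\ 0\end{bmatrix},
\quad
\alpha(0)=W^\dagger(0)\begin{bmatrix}\bar u(0)\\ \bar x_0\end{bmatrix},
\label{aux}
\end{equation}
in the following steps.
\begin{enumerate}
\item The coefficients of (\ref{aux}) are continuous, by Stewart's result on the pseudoinverse \cite{Stewart1969}.
\item The existence theorem for linear time-varying ODEs gives a solution on all of $\mathcal{I}$, which satisfies (\ref{repa})--(\ref{repb}).
\item Integrating the upper row of (\ref{repa}) gives $H_u\alpha=\bar u$.
\item The functions $H_x\alpha$ and $\bar x$ solve the same initial value problem, and hence coincide by uniqueness.
\item The output equation gives $H_y\alpha=\bar y$.
\end{enumerate}
Thus (\ref{match}) is reached there after four steps, whereas (\ref{formula}) satisfies it by construction. Cramer's rule takes the place of step 1, as it could also do in the original proof. The substantive saving is that (\ref{aux}) and steps 2--4 disappear. Step 5 and the verification of (\ref{repa}) are contained in (\ref{ident}), which serves both implications.

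\subsection{On data-based simulation}

Formula (\ref{formula}) uses the state of the trajectory to be represented. This state is given in the necessity part of the theorem, but it is unknown in a simulation, where one solves (\ref{repa})--(\ref{repb}) from the data, for example through (\ref{aux}). The original proof also shows that these equations are solvable \cite[Lemma~2]{Lopez2022} and that any solution gives the correct output. Both facts are now consequences of the theorem.

\begin{cor}
Let the data be as in Theorem \ref{thmmain}. For every $C^1$ input $\bar u$ and every $\bar x_0$, equations (\ref{repa})--(\ref{repb}) have a $C^1$ solution on $\mathcal{I}$. For each such solution, $H_y\alpha$ is the output of (\ref{sys}) for the input $\bar u$ and the initial state $\bar x_0$.
\end{cor}

\begin{proof}
For existence, apply Theorem \ref{thmmain} to the trajectory with state
\begin{equation*}
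\bar x(t)=e^{At}\bar x_0+\int_0^t e^{A(t-\tau)}B\bar u(\tau)\,d\tau.
\end{equation*}
For any $C^1$ solution $\alpha$, the upper rows of (\ref{repa})--(\ref{repb}) say that $H_u\alpha-\bar u$ has zero derivative and zero initial value. Hence (\ref{repc}) holds with $\bar y:=H_y\alpha$, and the sufficiency part of Theorem \ref{thmmain} applies.
\end{proof}

\subsection{On piecewise differentiable inputs}

Since (\ref{formula}) is pointwise in time, it also applies when $\bar u$ jumps. Let $0=T_0<T_1<\cdots<T_{M+1}=T$. Call a function on $\mathcal{I}$ \emph{piecewise $C^1$} if it is $C^1$ on each $[T_j,T_{j+1})$ and has finite left limits at $T_1,\ldots,T_M$. For such an input, the state $\bar x$ in (\ref{traj}) is required to be continuous and piecewise $C^1$, and derivatives at the instants $T_j$ are taken from the right.

The next statement is \cite[Corollary~1]{Lopez2022}. The left limits of $\bar u$ are implicit there, because $\bar u=H_u\alpha$ and the left limits $\alpha(T_j^-)$ occur in the statement.

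\begin{cor}
Let the data be as in Theorem \ref{thmmain}, and let $\bar u$ be piecewise $C^1$. Then $(\bar u,\bar y)$ is an input-output trajectory on $\mathcal{I}$ with initial state $\bar x_0$ if and only if some piecewise $C^1$ function $\alpha$ satisfies (\ref{rep}) and, for $j=1,\ldots,M$,
\begin{equation}
W(T_j)\alpha(T_j)=\begin{bmatrix}\bar u(T_j)\\ H_x(T_j^-)\alpha(T_j^-)\end{bmatrix}.
\label{jump}
\end{equation}
\end{cor}

\begin{proof}
Given $\alpha$, put $\bar x:=H_x\alpha$. Given $\bar x$, define $\alpha$ by (\ref{formula}). In either case, both functions are piecewise $C^1$ and satisfy (\ref{match}). Then (\ref{ident}) holds on each $[T_j,T_{j+1})$, so (\ref{traj}) and (\ref{rep}) are again equivalent. By (\ref{match}), condition (\ref{jump}) reduces to $\bar x(T_j)=\bar x(T_j^-)$, which is continuity of $\bar x$ at $T_j$.
\end{proof}

\section{CONCLUSIONS}
\label{secconc}

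We have proved the continuous-time Willems' lemma of Lopez and M\"uller, under its original rank and differentiability assumptions, from the product rule and an explicit right inverse of the data matrix. For coefficients that match the input and the state, the differential constraint in the theorem is the state equation in other variables. No auxiliary ODE has to be solved, and the solvability lemma on which the original proof rests becomes a corollary.

\end{document}
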